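\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\UOT}{UOT}
\DeclareMathOperator{\tr}{Tr}

\title{The Closed Form of Unbalanced Gaussian Entropic Transport\\ Follows from Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-regularized optimal transport between Gaussian measures of arbitrary masses is one of the rare continuous transport problems with an exact solution. Janati, Muzellec, Peyr\'e and Cuturi showed that its optimal plan is a scaled Gaussian, and computed its mean, covariance and mass. Their derivation solves a coupled system for the coefficients of two dual potentials, then recovers the plan through several pages of block-matrix algebra. We give a short, self-contained proof of the full theorem that uses no potentials. A Gaussian plan is optimal as soon as a weighted geometric mean of the plan and of the product of its marginals equals one explicit Gaussian function of the data. Completing the square in that function gives the mean, comparing quadratic parts gives the covariance, and comparing maxima gives the mass. The same two lemmas also yield the balanced formula.
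\end{abstract}

\section{Introduction}

Optimal transport (OT) is often used with two modifications. An entropic penalty makes the problem smooth and cheap to solve~\cite{cuturi}, and Kullback--Leibler penalties on the marginals allow measures of different masses to be compared~\cite{chizat,liero}. Janati, Muzellec, Peyr\'e and Cuturi~\cite{janati} proved that the problem with both modifications has an explicit solution for scaled Gaussians. This paper gives a simpler proof of their result.

\paragraph{Solving for the potentials \emph{vs.} solving for the plan.}
The proof in~\cite{janati} looks for two quadratic dual potentials. Gaussian convolution formulas turn the optimality conditions into equations for two matrices, two vectors and two scalars. The matrix equations are quickly solved, and most of the effort goes into passing from the potentials to the plan. The mean, the covariance and the exponent in the mass each take a separate computation, and the same block matrix $Z$ emerges in all three.

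We work with the plan $\pi$ and its marginals $\pi_1,\pi_2$ instead. For suitable constants $\tau\in(0,1)$ and $\lambda>0$, the optimality condition can be written as a single equation between densities:
\begin{equation}\label{eq:star}
\pi(x,y)^{1-\tau}\,\big(\pi_1(x)\,\pi_2(y)\big)^{\tau}
=\alpha(x)\,\beta(y)\,e^{-\frac{\|x-y\|^2}{2\lambda}}. \tag{$\star$}
\end{equation}
The right side is a known Gaussian function, and $Z$ is its precision matrix. The left side commutes with translations of $\pi$ and is homogeneous of degree $1+\tau$. So the mean of $\pi$ is the point where the right side peaks, and once the covariance is known, the height of that peak gives the mass. The two longest computations of~\cite{janati} are no longer needed.

\paragraph{Related work.}
The balanced formula has been found several times: in matching theory by Bojilov and Galichon~\cite{bojilov}, in control by Chen, Georgiou and Pavon~\cite{chen}, and in OT in~\cite{janati,mallasto,delbarrio}. See~\cite{akyildiz,freulon} for later derivations and extensions. In the unbalanced case, the alternative to~\cite{janati} is to reduce to Gaussian plans, separate out the mass, and minimize over the remaining parameters. Le et al.~\cite[Appendix F.2]{le} follow this route. So do Nakashima, Ganguly and Kashima~\cite{nakashima}, who arrive at finite-dimensional programs. Yang and Zhang~\cite{yang} solve the problem without entropy on the plan by combining such a reduction with first-order equations and a dual certificate.

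Several of our ingredients come from earlier work. Proving optimality by changing the reference measure of a relative entropy is a classical device, going back at least to Csisz\'ar~\cite{csiszar}; a balanced Gaussian instance of the resulting identity is~\cite[Proposition 2.9]{georgakis}. Equation~\eqref{eq:star} is the usual optimality condition~\cite{chizat} with the potentials eliminated. The matrices $F,G$ of Lemma~\ref{lem:FG}, the eigenvalue bound that makes the plan integrable, and the product~\eqref{eq:HZ} all appear in~\cite{janati}, and we reprove what we use. The minimization that locates the mean is of the same kind as the one in~\cite{yang}. What we add is the use of the form~\eqref{eq:star}, from which all the parameters of the plan can be read.

\paragraph{Contributions.}
\begin{itemize}
\item Theorem~\ref{thm:unbalanced} is the main result of~\cite{janati} (Theorem 3 there), with the same hypotheses and formulas. Our proof uses no duality, no Sinkhorn transform or convolution formula, no prior existence result and no reduction to Gaussian competitors.
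\item Proposition~\ref{prop:gap} computes the excess cost of every plan exactly. Optimality, uniqueness and the optimal value follow together.
\item Theorem~\ref{thm:balanced}, the balanced formula (Theorem 1 in~\cite{janati}), follows from the same two lemmas. It is not used in the proof of Theorem~\ref{thm:unbalanced}.
\end{itemize}
Complete proofs are in the appendix. They rely only on textbook facts about Gaussian densities and Schur complements.

\paragraph{Notations.}
We fix $\sigma>0$. The notation $M\succ0$ means that $M$ is symmetric positive definite, and $\|z\|_M^2=z^\top Mz$. For $P,Q\succ0$ and $t\ge0$, the principal square root of $PQ+t\,\Id$ is
\[
(PQ+t\,\Id)^{\frac12}=P^{\frac12}\big(P^{\frac12}QP^{\frac12}+t\,\Id\big)^{\frac12}P^{-\frac12}.
\]
We write $\Mcal_2^+$ for the finite non-negative measures with finite second moment, and $|\nu|$ for the mass of $\nu$. A \emph{scaled Gaussian} is a measure $m\,\Ncal(c,M^{-1})$ with $m>0$ and precision matrix $M\succ0$. We identify absolutely continuous measures with their densities, and normalize Lebesgue measure so that $e^{-\|z\|^2/2}$ has integral one. The density of $m\,\Ncal(c,M^{-1})$ is then $m\sqrt{\det M}\,e^{-\|z-c\|_M^2/2}$.

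\section{Reminders on Relative Entropy and Gaussians}

\paragraph{Changing the reference measure.}
For finite non-negative measures, $\KL(\nu\|\eta)=\int(r\log r-r+1)\,d\eta$ if $\nu=r\eta$, with $0\log0=0$, and $\KL(\nu\|\eta)=+\infty$ if $\nu\not\ll\eta$. It is non-negative and vanishes only when $\nu=\eta$.

\begin{lemma}\label{lem:KL}
Let $\eta,\eta^\star$ be scaled Gaussians and $\nu\in\Mcal_2^+$. Then, in $[0,+\infty]$,
\[
\KL(\nu\|\eta)=\KL(\nu\|\eta^\star)+\int\log\frac{\eta^\star}{\eta}\,d\nu+|\eta|-|\eta^\star|.
\]
\end{lemma}

\paragraph{Marginals of a Gaussian plan.}
For $d\times d$ matrices $F,G\succ0$, consider the following block matrix and its Schur complements:
\begin{equation}\label{eq:Gamma}
\Gamma=\frac1{\sigma^2}\begin{pmatrix}F&-\Id\\-\Id&G\end{pmatrix},\qquad
\Gamma_1=\frac{F-G^{-1}}{\sigma^2},\qquad
\Gamma_2=\frac{G-F^{-1}}{\sigma^2}.
\end{equation}
We have $\Gamma\succ0$ if and only if $\Gamma_1\succ0$. In that case, the marginals of a Gaussian with precision $\Gamma$ have precisions $\Gamma_1$ and $\Gamma_2$. Since $G\Gamma_1=\Gamma_2F=(GF-\Id)/\sigma^2$ and $\det\Gamma=\det(G/\sigma^2)\det\Gamma_1$,
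\begin{equation}\label{eq:dets}
\det\Gamma=\frac{\delta}{\sigma^{2d}},\qquad
\det\Gamma_1\det\Gamma_2=\frac{\delta^2}{\det(GF)},\qquad\text{where }
\delta=\det\frac{GF-\Id}{\sigma^2}.
\end{equation}

\section{Entropic OT between Balanced Gaussians}

For probability measures $\alpha,\beta$ on $\RR^d$, let $\Pi(\alpha,\beta)$ be the set of their couplings, and set
\begin{equation}\label{eq:OT}
\OT_\sigma(\alpha,\beta)=\inf_{\pi\in\Pi(\alpha,\beta)}E(\pi),\qquad
E(\pi)=\int\|x-y\|^2\,d\pi+2\sigma^2\KL(\pi\|\alpha\otimes\beta).
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{janati}}]\label{thm:balanced}
Let $\alpha=\Ncal(a,A)$ and $\beta=\Ncal(b,B)$ with $A,B\succ0$. Put $D_\sigma=(4A^{\frac12}BA^{\frac12}+\sigma^4\Id)^{\frac12}$ and $C_\sigma=\frac12A^{\frac12}D_\sigma A^{-\frac12}-\frac{\sigma^2}2\Id$. The unique minimizer of~\eqref{eq:OT} is
\[
\pi^\star=\Ncal\left(\begin{pmatrix}a\\b\end{pmatrix},\begin{pmatrix}A&C_\sigma\\C_\sigma^\top&B\end{pmatrix}\right),
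\]
and
\[
\OT_\sigma(\alpha,\beta)=\|a-b\|^2+\tr(A+B-D_\sigma)+d\sigma^2\big(1-\log(2\sigma^2)\big)+\sigma^2\log\det(D_\sigma+\sigma^2\Id).
\]
\end{theorem}

\paragraph{The precision matrix of the plan.}
In both the balanced and the unbalanced problem, the optimal plan has a precision of the form~\eqref{eq:Gamma}. Its off-diagonal blocks cancel the term $-2x^\top y$ of the cost. Its diagonal blocks come from the next lemma, with $\tau=1$ in the balanced case.

\begin{lemma}\label{lem:FG}
Let $P,Q\succ0$, $\tau>0$ and $C=(\frac1\tau PQ+\frac{\sigma^4}4\Id)^{\frac12}-\frac{\sigma^2}2\Id$, so that $PQ=\tau C(C+\sigma^2\Id)$. Then $S=P^{-\frac12}CP^{\frac12}$, $F=QC^{-1}$ and $G=C^{-1}P$ are symmetric positive definite, and
\begin{equation}\label{eq:FG}
F-\tau G^{-1}=\sigma^2\tau P^{-1},\qquad G-\tau F^{-1}=\sigma^2\tau Q^{-1}.
\end{equation}
\end{lemma}

For $(P,Q,\tau)=(A,B,1)$, the identities~\eqref{eq:FG} say that the Gaussian with mean $(a,b)$ and precision $\Gamma$ couples $\alpha$ and $\beta$. Lemma~\ref{lem:KL} then shows that it is optimal.

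\section{Entropic OT between Unbalanced Gaussians}

Now let $\alpha=m_\alpha\Ncal(a,A)$ and $\beta=m_\beta\Ncal(b,B)$ be scaled Gaussians on $\RR^d$, and let $\gamma>0$. With $E$ as in~\eqref{eq:OT}, the unbalanced problem is
\begin{equation}\label{eq:UOT}
\UOT_\sigma(\alpha,\beta)=\inf_{\pi\in\Mcal_2^+(\RR^d\times\RR^d)}J(\pi),\qquad
J(\pi)=E(\pi)+\gamma\KL(\pi_1\|\alpha)+\gamma\KL(\pi_2\|\beta).
\end{equation}
The constants in~\eqref{eq:star} are
\[
\lambda=\sigma^2+\frac\gamma2,\qquad \tau=\frac{\gamma}{2\sigma^2+\gamma},
\qquad\text{so that}\qquad \lambda(1-\tau)=\sigma^2,\qquad \lambda\tau=\frac\gamma2 .
\]

\paragraph{A primal optimality condition.}
If $\pi^\star$ solves~\eqref{eq:star}, taking it as the new reference in the three divergences cancels the transport cost exactly.

\begin{proposition}\label{prop:gap}
Suppose that a scaled Gaussian $\pi^\star$ satisfies~\eqref{eq:star}. Then, for every $\pi\in\Mcal_2^+$,
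\begin{equation}\label{eq:gap}
\begin{split}
J(\pi)={}&\gamma(m_\alpha+m_\beta)+2\sigma^2m_\alpha m_\beta-2(\sigma^2+\gamma)|\pi^\star|\\
&+2\sigma^2\KL(\pi\|\pi^\star)+\gamma\KL(\pi_1\|\pi_1^\star)+\gamma\KL(\pi_2\|\pi_2^\star).
\end{split}
\end{equation}
In particular, $\pi^\star$ is the unique minimizer of~\eqref{eq:UOT}, and the first line is the optimal value.
\end{proposition}

\paragraph{The closed form.}
Following~\cite{janati}, set
\begin{align*}
X&=A+B+\lambda\Id, & \tA&=\tfrac\gamma2\big(\Id-\lambda(A+\lambda\Id)^{-1}\big),\\
C&=\big(\tfrac1\tau\tA\tB+\tfrac{\sigma^4}4\Id\big)^{\frac12}-\tfrac{\sigma^2}2\Id, & \tB&=\tfrac\gamma2\big(\Id-\lambda(B+\lambda\Id)^{-1}\big),
\end{align*}
and
\begin{align}
\mu&=\begin{pmatrix}a+AX^{-1}(b-a)\\ b+BX^{-1}(a-b)\end{pmatrix},\label{eq:mu}\\
H&=\begin{pmatrix}
(\Id+\frac1\lambda C)(A-AX^{-1}A)&C+(\Id+\frac1\lambda C)AX^{-1}B\\[2pt]
C^\top+(\Id+\frac1\lambda C^\top)BX^{-1}A&(\Id+\frac1\lambda C^\top)(B-BX^{-1}B)
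\end{pmatrix},\label{eq:H}\\
m_\pi&=\sigma^{\frac{d\sigma^2}{\gamma+\sigma^2}}
\left(m_\alpha m_\beta\det(C)\sqrt{\frac{\det(\tA\tB)^\tau}{\det(AB)}}\right)^{\frac1{\tau+1}}
\frac{e^{-\frac{\|a-b\|^2_{X^{-1}}}{2(\tau+1)}}}{\sqrt{\det(C-\frac2\gamma\tA\tB)}}.\label{eq:m}
\end{align}

\begin{theorem}[{\cite[Theorem 3]{janati}}]\label{thm:unbalanced}
Let $a,b\in\RR^d$, $A,B\succ0$ and $m_\alpha,m_\beta,\sigma,\gamma>0$. Then:
\begin{enumerate}
\item[(i)] the unique minimizer of~\eqref{eq:UOT} is the scaled Gaussian $\pi^\star=m_\pi\,\Ncal(\mu,H)$;
\item[(ii)] $\UOT_\sigma(\alpha,\beta)=\gamma(m_\alpha+m_\beta)+2\sigma^2m_\alpha m_\beta-2(\sigma^2+\gamma)\,m_\pi$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:gap}, it suffices to show that this plan solves~\eqref{eq:star}. Both sides are Gaussian functions, so only their centers, precisions and maxima have to be compared. This is done in Appendix~\ref{app:main}.

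\begin{remark}
The proof also gives a shorter expression for the covariance. Let $R=(\tau\Id-\frac1\lambda C)^{-1}$, which commutes with $C$. Equation~\eqref{eq:pos} gives $H_{11}=\Gamma_1^{-1}=R\tA$. The upper right blocks of $H\Gamma=\Id$ and $\Gamma H=\Id$ give $H_{12}=H_{11}G^{-1}$ and $H_{22}=FH_{12}$. Hence
\[
H=\begin{pmatrix}R\tA&RC\\(RC)^\top&\tB R\end{pmatrix}.
\]
As $\gamma\to\infty$ we have $(R,\tA,\tB,C)\to(\Id,A,B,C_\sigma)$, and the covariance of Theorem~\ref{thm:balanced} reappears.
\end{remark}

\section{A Numerical Example}

The following instance can be checked by hand. Take $d=1$, $\sigma=1$, $\gamma=2$, $\alpha=\Ncal(0,2)$ and $\beta=\Ncal(0,6)$. Then $\lambda=2$, $\tau=\frac12$, $\tA=\frac12$, $\tB=\frac34$ and $C=\frac12$. Formulas~\eqref{eq:mu}--\eqref{eq:m} give $\mu=0$, $H=\left(\begin{smallmatrix}2&2\\2&3\end{smallmatrix}\right)$ and $m_\pi=12^{-1/6}$. The two sides of~\eqref{eq:star} have the same precision,
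\[
\frac12\begin{pmatrix}3/2&-1\\-1&1\end{pmatrix}+\frac12\begin{pmatrix}1/2&0\\0&1/3\end{pmatrix}
=\begin{pmatrix}1/2&0\\0&1/6\end{pmatrix}+\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
\]
and the same maximum, $m_\pi^{3/2}\,2^{-1/4}\,6^{-1/4}=12^{-1/2}$.

\begin{thebibliography}{99}

\bibitem{akyildiz} O.~D. Akyildiz, P.~Del Moral and J.~M\'iguez. Gaussian entropic optimal transport: Schr\"odinger bridges and the Sinkhorn algorithm. arXiv:2412.18432.

\bibitem{bojilov} R.~Bojilov and A.~Galichon. Matching in closed-form: equilibrium, identification, and comparative statics. \emph{Economic Theory}, 61, 2016.

\bibitem{chen} Y.~Chen, T.~T. Georgiou and M.~Pavon. Optimal steering of a linear stochastic system to a final probability distribution, Part I. \emph{IEEE Transactions on Automatic Control}, 61, 2016.

\bibitem{chizat} L.~Chizat, G.~Peyr\'e, B.~Schmitzer and F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. \emph{Mathematics of Computation}, 87:2563--2609, 2018.

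\bibitem{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3:146--158, 1975.

\bibitem{cuturi} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{Advances in Neural Information Processing Systems}, 26, 2013.

\bibitem{delbarrio} E.~del Barrio and J.-M. Loubes. The statistical effect of entropic regularization in optimal transportation. arXiv preprint, 2020.

\bibitem{freulon} P.~Freulon, N.~Georgakis and V.~Panaretos. Entropic optimal transport beyond product reference couplings: the Gaussian case on Euclidean space. arXiv:2507.01709.

\bibitem{georgakis} N.~Georgakis and V.~M. Panaretos. Gaussian entropic transport and trajectory reconstruction in Hilbert space. arXiv:2612.46966.

\bibitem{janati} H.~Janati, B.~Muzellec, G.~Peyr\'e and M.~Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. \emph{Advances in Neural Information Processing Systems}, 33:10468--10479, 2020. arXiv:2006.02572.

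\bibitem{le} K.~Le, D.~Le, H.~Nguyen, D.~Do, T.~Pham and N.~Ho. Entropic Gromov--Wasserstein between Gaussian distributions. \emph{International Conference on Machine Learning}, PMLR 162:12164--12203, 2022. arXiv:2108.10961.

\bibitem{liero} M.~Liero, A.~Mielke and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Inventiones Mathematicae}, 211:969--1117, 2018.

\bibitem{mallasto} A.~Mallasto, A.~Gerolin and H.~Q. Minh. Entropy-regularized 2-Wasserstein distance between Gaussian measures. \emph{Information Geometry}, 5:289--323, 2022.

\bibitem{nakashima} H.~Nakashima, S.~Ganguly and K.~Kashima. Globally solving unbalanced optimal transport and density control for Gaussian distributions. arXiv:2605.04246.

\bibitem{yang} J.~Yang and Y.~Zhang. Closed forms for Gaussian Kullback--Leibler unbalanced optimal transport without coupling entropy. arXiv:2605.02497.

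\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs of the auxiliary results}

\paragraph{Proof of Lemma~\ref{lem:KL}.}
The function $\log(\eta^\star/\eta)$ is a polynomial of degree at most two, so it is $\nu$-integrable. If $\nu$ has no density, both sides are $+\infty$. Otherwise, integrate the pointwise identity
\[
\Big[\nu\log\frac\nu\eta-\nu+\eta\Big]=\Big[\nu\log\frac\nu{\eta^\star}-\nu+\eta^\star\Big]+\nu\log\frac{\eta^\star}\eta+\eta-\eta^\star,
\]
in which both brackets are non-negative and the other terms are integrable. \qed

\paragraph{Proof of Lemma~\ref{lem:FG}.}
We have $S=(\frac1\tau P^{\frac12}QP^{\frac12}+\frac{\sigma^4}4\Id)^{\frac12}-\frac{\sigma^2}2\Id\succ0$. So $C$ is invertible and $G=P^{\frac12}S^{-1}P^{\frac12}\succ0$. Start from $PQ-\tau C^2=\sigma^2\tau C$. Multiplying by $P^{-1}$ on the left and $C^{-1}$ on the right gives the first identity in~\eqref{eq:FG}. Multiplying by $C^{-1}$ on the left and $Q^{-1}$ on the right gives the second. Finally, $F=\tau G^{-1}+\sigma^2\tau P^{-1}\succ0$. \qed

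\paragraph{Proof of Proposition~\ref{prop:gap}.}
Divide~\eqref{eq:star} by $\alpha(x)\beta(y)$, take logarithms and multiply by $2\lambda$:
\[
\|x-y\|^2+2\sigma^2\log\frac{\pi^\star(x,y)}{\alpha(x)\beta(y)}+\gamma\log\frac{\pi_1^\star(x)}{\alpha(x)}+\gamma\log\frac{\pi_2^\star(y)}{\beta(y)}=0.
\]
Apply Lemma~\ref{lem:KL} to the three divergences in $J(\pi)$, with $\eta^\star=\pi^\star,\pi_1^\star,\pi_2^\star$ respectively. By the last display, the transport cost and the three integrals add up to zero. The mass terms add up to
\[
2\sigma^2(m_\alpha m_\beta-|\pi^\star|)+\gamma(m_\alpha-|\pi^\star|)+\gamma(m_\beta-|\pi^\star|),
\]
which proves~\eqref{eq:gap}. Its second line is non-negative and vanishes exactly when $\pi=\pi^\star$. \qed

\subsection{Proof of Theorem~\ref{thm:balanced}}

Apply Lemma~\ref{lem:FG} with $(P,Q,\tau)=(A,B,1)$. Then $C=C_\sigma$, $\Gamma_1=A^{-1}$ and $\Gamma_2=B^{-1}$. Hence $\Gamma\succ0$ and $\pi^\star=\Ncal((a,b),\Gamma^{-1})$ belongs to $\Pi(\alpha,\beta)$. The upper right block of $\Gamma^{-1}\Gamma=\Id$ shows that its cross-covariance is $AG^{-1}=C$.

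For $\pi\in\Pi(\alpha,\beta)$, Lemma~\ref{lem:KL} gives
\[
E(\pi)=2\sigma^2\KL(\pi\|\pi^\star)+\int\Big(\|x-y\|^2+2\sigma^2\log\frac{\pi^\star}{\alpha\otimes\beta}\Big)d\pi .
\]
The terms in $x^\top y$ cancel, so the integrand is a quadratic polynomial in $x$ plus one in $y$. Its integral is therefore the same for all couplings, and $\pi^\star$ is the unique minimizer.

Under $\pi^\star$, the exponents in the densities of $\pi^\star$ and $\alpha\otimes\beta$ both have mean $-d$. Thus $2\KL(\pi^\star\|\alpha\otimes\beta)=\log(\det\Gamma\det A\det B)=\log\det(GB/\sigma^2)$. Since $GB=C^{-1}AB=C+\sigma^2\Id$,
\[
E(\pi^\star)=\|a-b\|^2+\tr(A+B-2C)+\sigma^2\log\det(\Id+C/\sigma^2).
\]
This is the stated value, because $C$ is similar to $\frac12(D_\sigma-\sigma^2\Id)$. \qed

\subsection{Proof of Theorem~\ref{thm:unbalanced}}\label{app:main}

Since $\tA=\frac\gamma2A(A+\lambda\Id)^{-1}$, we have $0\prec\tA\prec\frac\gamma2\Id$ and $\tau\tA^{-1}=A^{-1}+\frac1\lambda\Id$. The same holds for $\tB$. Write $z=(x,y)$.

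\paragraph{The mean.}
The right side of~\eqref{eq:star} is $m_\alpha m_\beta\det(AB)^{-\frac12}e^{-q(z)/2}$, where
\[
q(z)=\|x-a\|^2_{A^{-1}}+\tfrac1\lambda\|y-x\|^2+\|b-y\|^2_{B^{-1}}.
\]
Let $w=X^{-1}(b-a)$. At $z=\mu$, the three differences $x-a$, $y-x$ and $b-y$ equal $Aw$, $\lambda w$ and $Bw$. Hence $\nabla q(\mu)=2(w-w,\,w-w)=0$ and $q(\mu)=w^\top Xw$. That is,
\begin{equation}\label{eq:square}
q(z)=\|z-\mu\|_Z^2+\|a-b\|^2_{X^{-1}},\qquad
Z=\begin{pmatrix}\tau\tA^{-1}&-\frac1\lambda\Id\\[2pt]-\frac1\lambda\Id&\tau\tB^{-1}\end{pmatrix}.
\end{equation}

\paragraph{The precision.}
Take $S,F,G$ from Lemma~\ref{lem:FG} with $(P,Q)=(\tA,\tB)$, and define $\Gamma,\Gamma_1,\Gamma_2$ by~\eqref{eq:Gamma}. The identities~\eqref{eq:FG} say that
\begin{equation}\label{eq:prec}
(1-\tau)\,\Gamma+\tau\begin{pmatrix}\Gamma_1&0\\0&\Gamma_2\end{pmatrix}
=\frac1{\sigma^2}\begin{pmatrix}F-\tau G^{-1}&(\tau-1)\Id\\(\tau-1)\Id&G-\tau F^{-1}\end{pmatrix}=Z.
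\end{equation}
If $c>0$ is an eigenvalue of $S$, hence of $C$, then $\tau c(c+\sigma^2)$ is an eigenvalue of $\tA\tB$. It is therefore at most $\|\tA\|_{\rm op}\|\tB\|_{\rm op}<(\frac\gamma2)^2=\tau\frac\gamma2(\frac\gamma2+\sigma^2)$, which forces $c<\frac\gamma2=\lambda\tau$. By~\eqref{eq:FG} again,
\begin{equation}\label{eq:pos}
\Gamma_1=\tau\tA^{-1}-\tfrac1\lambda\tA^{-1}C=\tA^{-\frac12}\big(\tau\Id-\tfrac1\lambda S\big)\tA^{-\frac12}\succ0 .
\end{equation}
So $\Gamma\succ0$, and $\pi^\star=m\,\Ncal(\mu,\Gamma^{-1})$ is a scaled Gaussian for every $m>0$. For this plan, \eqref{eq:square} and~\eqref{eq:prec} show that both sides of~\eqref{eq:star} are constant multiples of $e^{-\|z-\mu\|_Z^2/2}$.

\paragraph{The mass.}
It follows that~\eqref{eq:star} holds everywhere once it holds at $z=\mu$. There its left side is $m^{1+\tau}(\det\Gamma)^{\frac{1-\tau}2}(\det\Gamma_1\det\Gamma_2)^{\frac\tau2}$. By~\eqref{eq:dets}, $\delta>0$ and the condition reads
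\begin{equation}\label{eq:peak}
\frac{(m\sqrt\delta)^{1+\tau}}{\sigma^{d(1-\tau)}\det(GF)^{\frac\tau2}}=\frac{m_\alpha m_\beta}{\sqrt{\det(AB)}}\;e^{-\frac12\|a-b\|^2_{X^{-1}}}.
\end{equation}
Now $GF=C^{-1}\tA\tB C^{-1}$, and $\tA\tB-C^2=\sigma^2C-(\frac1\tau-1)\tA\tB=\sigma^2(C-\frac2\gamma\tA\tB)$. Therefore
\[
\det(GF)=\frac{\det(\tA\tB)}{\det(C)^2},\qquad \delta=\frac{\det(C-\frac2\gamma\tA\tB)}{\det(C)^2}.
\]
Since $\det C>0$ and $\frac{1-\tau}{1+\tau}=\frac{\sigma^2}{\gamma+\sigma^2}$, the solution of~\eqref{eq:peak} is $m=m_\pi$. By Proposition~\ref{prop:gap}, $m_\pi\Ncal(\mu,\Gamma^{-1})$ is the unique minimizer, and (ii) holds.

\paragraph{The covariance.}
It remains to recognize~\eqref{eq:H} as $\Gamma^{-1}$. The equation $\nabla q(\mu)=0$ reads $Z\mu=(A^{-1}a,B^{-1}b)$. It holds for all $a,b$, and $Z$ does not depend on them. Substituting $(a,b)=(Au,Bv)$ in~\eqref{eq:mu} thus gives $Z^{-1}(u,v)$, so that
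\[
Z^{-1}=\begin{pmatrix}A-AX^{-1}A&AX^{-1}B\\BX^{-1}A&B-BX^{-1}B\end{pmatrix}.
\]
Definition~\eqref{eq:H} can then be written
\[
H=\begin{pmatrix}\Id+\frac1\lambda C&0\\0&\Id+\frac1\lambda C^\top\end{pmatrix}Z^{-1}+\begin{pmatrix}0&C\\C^\top&0\end{pmatrix}.
\]
Multiplying by $Z$ and using the symmetry of $G^{-1}=\tA^{-1}C$, we get
\begin{equation}\label{eq:HZ}
HZ=\begin{pmatrix}\Id&\tau C\tB^{-1}\\\tau C^\top\tA^{-1}&\Id\end{pmatrix}=\begin{pmatrix}\Id&\tau F^{-1}\\\tau G^{-1}&\Id\end{pmatrix}.
\end{equation}
Multiplying on the left by $\Gamma$ produces the middle term of~\eqref{eq:prec}. Hence $\Gamma HZ=Z$, so $H=\Gamma^{-1}$ and (i) holds. \qed

\end{document}
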